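# LIMIT LAWS FOR CHOICE FUNCTIONS UNDER EPISTEMIC IRRELEVANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study repeated trials on a finite possibility space, where each trial is described by the same coherent choice function and the past is epistemically irrelevant to the next trial. We assume that no outcome has upper probability one, and we evaluate gamble sets by their buying prices, with randomisation allowed. We show that the long-run behaviour of the natural extension is governed by a family of convex sets of mass functions, the *cells* of the choice function. This yields a law of large numbers and, for gambles with precise prevision zero, a central limit theorem. The limits in the latter are in one-to-one correspondence with a class of planar convex sets, among which Peng's G-normal laws form a two-parameter subfamily. When all compatible mass functions are positive, we also give an integral test that is sufficient for Kolmogorov's zero–one law, and we show that it cannot be weakened.

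*Keywords:* Choice functions, epistemic irrelevance, natural extension, stochastic processes, central limit theorem, zero–one law.

## 1. INTRODUCTION

Suppose that a subject describes one trial of an experiment by a choice function, and judges earlier trials irrelevant to each later one. What is she committed to believing about a long run of trials? And does it matter, in the long run, that her choices are not determined by pairwise comparisons?

Van Camp and Miranda [17] defined epistemic irrelevance for the coherent choice functions of De Bock and De Cooman [4], and found the irrelevant natural extension. They ended by pointing to stochastic processes as a goal. Later work has dealt with the many-to-one independent natural extension [18], with Seidenfeld's notion of independence [5], and with Jeffrey's rule and its link to marginal extension [12]. We know of no limit theorem in this framework.

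For convex models the situation is well understood. Laws of large numbers go back to Walley and Fine [19], and were proved under irrelevance by De Cooman and Miranda [6] and Cozman [3]. Peng's central limit theorem [13] produces the G-normal laws, in which the variance may react to the past. The semi-G-normal laws of Li, Kulperger and Yu [11] are instead envelopes of Gaussian laws. Chen and Epstein [2] allow non-convex sets of one-step probabilities, but they constrain these only given complete histories, so their upper expectations depend only on the convex hull.

The irrelevance of [17] constrains beliefs given *every event* about the past. We show that this makes non-convexity matter for ever, and we determine how. Our main result, Theorem 3, holds for every coherent choice function on a finite space. It says that when all the values of the irrelevant variable are improbable, the conditional probabilities must concentrate near one convex set, a *cell*, and that inside a cell they are free. In a long process, therefore, a cell is fixed in advance for each time, and only the choice within that cell can react to the past.

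Assuming that no outcome has upper probability one, we derive from this:

- a law of large numbers (Theorem 6);
- a central limit theorem for gambles with precise prevision zero (Theorem 7), with a classification of its limits (Theorem 8). The G-normal laws and the Gaussian envelopes are the two extremes of an infinite-dimensional family.

These theorems concern the prices of gamble sets when randomising is allowed, and so cover all lower and upper previsions. For E-admissibility, randomising makes no difference. For positive mass functions we also find a sharp integral test for the zero–one law (Theorem 10).

Section 2 sets up the framework, Section 3 proves the structure theorem for the irrelevant natural extension, and Section 4 gives the limit laws. Section 5 discusses their scope. All proofs are in the Appendix.

## 2. SETS OF DESIRABLE GAMBLE SETS & SETS OF MASS FUNCTIONS

Let $\mathcal X$ be a finite set with $d\ge2$ elements. A *gamble* is a real function on $\mathcal X$, and $\mathcal L_{>0}$ is the set of non-zero non-negative gambles. A *gamble set* is a finite set of gambles. We write $\Delta$ for the simplex of mass functions, with the $\ell^1$ distance, and $p(f)$ for the expectation of $f$ under $p$. A mass function is *positive* if all its values are.

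### 2.1. Coherence

A set of gambles $D$ is *coherent* if it includes $\mathcal L_{>0}$, excludes $0$, and is closed under positive linear combinations. A choice function is encoded by the collection $K$ of gamble sets that the subject believes to contain a desirable gamble. Following [4], $K$ is *coherent* if:

- $\emptyset\notin K$, and $\{f\}\in K$ for all $f\in\mathcal L_{>0}$;
- $K$ is closed under taking finite supersets and under removing $0$ from a gamble set;
- $\{\lambda_{f,g}f+\mu_{f,g}g:f\in A,\,g\in B\}\in K$ whenever $A,B\in K$ and each pair $(\lambda_{f,g},\mu_{f,g})$ is non-negative and non-zero.

For coherent $D$, the collection $K_D:=\{A:A\cap D\ne\emptyset\}$ is coherent, and is called *binary*. Intersections of coherent collections are coherent. Conversely, for coherent $K$ the set $\mathbf D(K):=\{D\text{ coherent}:K\subseteq K_D\}$ is non-empty, and $K=\bigcap_{D\in\mathbf D(K)}K_D$ [4, Theorem 7]. An *assessment* is any collection of gamble sets. Its *natural extension* is the smallest coherent $K$ that includes it, if there is one.

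For a non-empty compact $M\subseteq\Delta$, convex or not, *E-admissibility* [15] is the model
$$K_M:=\bigcap_{p\in M}K_{D_p},\qquad D_p:=\{f:p(f)>0\}\cup\mathcal L_{>0}.$$

### 2.2. Prices

**Definition 1** (Compatible mass functions). For a finite assessment $\mathcal A$, let $O(\mathcal A)$ be the set of positive mass functions $p$ such that every $A\in\mathcal A$ contains some $f$ with $p(f)>0$. For any assessment $\mathcal B$, let
$$\mathcal M(\mathcal B):=\bigcap\{\overline{O(\mathcal A)}:\mathcal A\subseteq\mathcal B\text{ finite}\}.$$

The use of the sets $O(\mathcal A)$ is in the spirit of Campbell-Moore's probability filters [1].

**Definition 2** (Price). For coherent $K$ and a non-empty gamble set $A$, let
$$V_K(A):=\sup\{\alpha\in\mathbb R:B-\alpha\in K\text{ for some finite }B\subseteq\operatorname{conv}A\}.$$

This is the supremum that the subject will pay for the right to pick from $A$, if she may randomise. In particular, $V_K(\{f\})$ is her lower prevision of $f$.

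**Lemma 1.**

1. If $K$ is coherent, then $\mathcal M(K)$ is non-empty and compact, and $V_K(A)=\min_{p\in\mathcal M(K)}\max_{f\in A}p(f)$.
2. If $\mathcal M(\mathcal B)\neq\emptyset$, then $\mathcal B$ has a natural extension $K$, and $\mathcal M(K)=\mathcal M(\mathcal B)$.

Prices determine $\mathcal M(K)$ itself, and not only its convex hull. Indeed, $p\in\mathcal M(K)$ exactly when $\{\pm(\mathbb I_{\{x\}}-p(x)):x\in\mathcal X\}$ has price zero.

*Running example.* A game pays $\xi(x):=x$ on $\mathcal X=\{-1,0,1\}$. Let $p_v:=(v/2,\,1-v,\,v/2)$, so that $\xi$ has mean zero and variance $v$. Three subjects use E-admissibility with the sets $\{p_v:v\in J_i\}$, where
$$J_1=[0.05,0.8],\qquad J_2=\{0.05,0.8\},\qquad J_3=[0.05,0.2]\cup[0.4,0.8].$$
They find exactly the same gambles on a single game desirable. ⧫

## 3. THE STRUCTURE OF THE IRRELEVANT NATURAL EXTENSION

From here on, $K$ is a coherent set of desirable gamble sets on $\mathcal X$.

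### 3.1. Cells

**Definition 3** (Cell). A non-empty compact convex set $C\subseteq\Delta$ is a *cell* of $K$ if, for every finite $\mathcal A\subseteq K$ and every $\varepsilon>0$, there is a compact convex $C'\subseteq\Delta$ such that:

- every point of $C$ is within $\varepsilon$ of $C'$;
- $O(\mathcal A)$ contains at least a fraction $1-\varepsilon$ of the volume of $C'$.

Volume is measured in the affine hull of $C'$, and a single point has volume one.

**Proposition 2.**

1. The cells form a compact family in the Hausdorff metric, and their union is $\mathcal M(K)$. Non-empty compact convex subsets of cells are cells.
2. If $K$ is binary or $K=K_M$, then the cells are all the non-empty compact convex subsets of $\mathcal M(K)$. Moreover, $\mathcal M(K_M)=M$.

Let $\Omega$ be the finite possibility space of a second variable. By [17, Theorem 15], the irrelevant natural extension $K^\Omega$ of $K$ to $\Omega\times\mathcal X$ is the natural extension of $\{\mathbb I_EA:\emptyset\ne E\subseteq\Omega,\ A\in K\}$. For a mass function $P$ on $\Omega\times\mathcal X$, we write $P(\omega)$ for its marginal, and $P_\omega$ and $P_E$ for its conditionals on $\mathcal X$.

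**Theorem 3** (Structure theorem). *Let $K$ be any coherent set of desirable gamble sets on $\mathcal X$.*

1. *If $C$ is a cell and $P_\omega\in C$ whenever $P(\omega)>0$, then $P\in\mathcal M(K^\Omega)$.*
2. *There is a non-decreasing function $\delta$, depending only on $K$, with $\delta(a)\to0$ as $a\to0$, that has the following property. For every finite $\Omega$ and every $P\in\mathcal M(K^\Omega)$, there is a cell $C$ with*
$$\sum_{\omega}P(\omega)\operatorname{dist}(P_\omega,C)\le\delta\bigl(\max_\omega P(\omega)\bigr).$$

For E-admissibility, part 2 is a convexification effect of the Shapley–Folkman type [16]. In general the sets $O(\mathcal A)$ may touch $\mathcal M(K)$ from different sides, and approximate convexity is not enough. We control exact signs with the Littlewood–Offord inequality of Erdős [8]. The next example shows that this distinction is real.

*Running example.* A fourth subject breaks ties. Let $D_v^\pm$ consist of the gambles $f$ with $p_v(f)>0$, together with those for which $p_v(f)=0$ and $\pm(f(1)-f(-1))>0$. Her model $K$ is the intersection of the $K_{D_v^+}$ for $v\in J_3$ and the $K_{D_v^-}$ for $v\in[0.2,0.4]$. Then $\mathcal M(K)=\{p_v:v\in J_1\}$, so on a single game she has the same prices as the first subject.

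However, $K$ contains $\{\xi,\xi^2-0.15\}$, $\{\xi,0.45-\xi^2\}$ and $\{-\xi,0.25-\xi^2,\xi^2-0.35\}$. Let $\mathcal A$ consist of these three sets. In $O(\mathcal A)$ we have $p(\xi)>0$ near $p_{0.1}$ and $p_{0.5}$, and $p(\xi)<0$ near their midpoint. So two equally likely values of $\omega$ cannot have conditionals $p_{0.1}$ and $p_{0.5}$. By Theorem 3, no cell contains both. ⧫

### 3.2. Processes

Let $X_1,X_2,\dots$ take values in $\mathcal X$. Let $K_n$ be the natural extension of
$$\mathcal B_n:=\{\mathbb I_E\,A(X_t):1\le t\le n,\ \emptyset\neq E\subseteq\mathcal X^{t-1},\ A\in K\},$$
where $A(X_t):=\{f(X_t):f\in A\}$. We abbreviate $V_{K_n}$ to $V_n$.

**Proposition 4.** *The model $K_n$ exists. It is the least informative coherent model that has marginal $K$ for every $X_t$ and makes $X_{1:t-1}$ epistemically irrelevant to $X_t$ for every $t$, in the sense of [17]. If $K=K_M$, then $V_n(A)=\sup\{\alpha:A-\alpha\in K_n\}$.*

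We call $K$ *non-degenerate* if no outcome has upper probability one, that is, if
$$\rho:=\max\{p(x):p\in\mathcal M(K),\ x\in\mathcal X\}<1.$$
We then put $\delta_t:=\delta(\rho^{t-1})$, which tends to zero.

For a mass function $P$ on $\mathcal X^n$, let $q_t$ be the conditional mass function of $X_t$ given $X_{1:t-1}$. Let $\mathcal P(C_1,\dots,C_n)$ be the set of all $P$ under which $q_t\in C_t$ almost surely for all $t$. For compact convex $C_t$ this set is convex. It is the usual credal set of a forward irrelevant process.

**Theorem 5.** *Let $K$ be non-degenerate.*

1. *$\mathcal P(C_1,\dots,C_n)\subseteq\mathcal M(K_n)$ for all cells $C_1,\dots,C_n$.*
2. *For every $P\in\mathcal M(K_n)$ there are non-random cells $C_1,\dots,C_n$ with $E_P\operatorname{dist}(q_t,C_t)\le\delta_t$ for all $t$.*
3. *The set of marginals of $\mathcal M(K_{m+k})$ for $X_{m+1:m+k}$ includes the union of the $\mathcal P(C_1,\dots,C_k)$ over all cells $C_1,\dots,C_k$, and lies within $k\delta_{m+1}$ of this union.*

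In particular, if all cells are points, then irrelevance forces late trials to be asymptotically *stochastically* independent.

## 4. LIMIT LAWS

### 4.1. The law of large numbers

Let $F_n\in\Delta$ be the vector of relative frequencies of $X_1,\dots,X_n$. Let $\mathcal C^*$ be the Hausdorff closure of the family of Minkowski averages $\sum_j\alpha_jC_j$, where the $C_j$ are cells and $\alpha$ is a probability vector. For a finite set $\Phi$ of functions and a variable $Y$, write $\Phi(Y):=\{\varphi(Y):\varphi\in\Phi\}$.

**Theorem 6.** *Let $K$ be non-degenerate, and let $\Phi$ be a non-empty finite set of continuous functions on $\Delta$. Then*
$$\lim_{n\to\infty}V_n(\Phi(F_n))=\inf_{C\in\mathcal C^*}\ \inf_{\mu(C)=1}\ \max_{\varphi\in\Phi}\int\varphi\,d\mu ,$$
*where $\mu$ ranges over probability measures. The limit is the same if $E$ in the definition of $\mathcal B_n$ may be any non-empty event about the variables other than $X_t$, as in the many-to-one independent natural extension [18].*

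For a single function the limit is its minimum over $\operatorname{conv}\mathcal M(K)$, as in the convex theory. Larger gamble sets reveal more.

*Running example.* For the first subject, the limit law of the frequency of non-zero outcomes can be any probability measure on $[0.05,0.8]$. For the second it is a point mass: she regards the frequency as deterministic, but unknown. For the third it is always supported by an interval of length at most $0.4$. ⧫

### 4.2. The central limit theorem

Let $\xi$ be a gamble with precise prevision zero, meaning that $p(\xi)=0$ for all $p\in\mathcal M(K)$. Put $S_n:=\sum_{t\le n}\xi(X_t)$ and
$$\Gamma_K:=\operatorname{conv}\Bigl\{\bigl(\min_{p\in C}p(\xi^2),\ \max_{p\in C}p(\xi^2)\bigr):C\text{ a cell}\Bigr\}.$$

**Definition 4** (Normal law). A *profile* is a non-empty compact convex set $\Gamma\subseteq\{(a,b):0\le a\le b\}$ that contains $(a,a)$ and $(b,b)$ whenever it contains $(a,b)$.

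A *$\Gamma$-martingale* is a continuous martingale $W$ on $[0,1]$, on any filtered probability space, with $W_0=0$ and $\langle W\rangle_t=\int_0^tv_s\,ds$, such that $a_s\le v_s\le b_s$ for some **deterministic** measurable map $s\mapsto(a_s,b_s)\in\Gamma$.

The *normal law with profile $\Gamma$* assigns to each non-empty finite set $\Phi$ of Lipschitz functions on $\mathbb R$ the price
$$N_\Gamma(\Phi):=\inf\Bigl\{\max_{\varphi\in\Phi}E\varphi(W_1):W\text{ a }\Gamma\text{-martingale}\Bigr\}.$$

By Proposition 2, $\Gamma_K$ is a profile.

**Theorem 7** (Central limit theorem). *Let $K$ be non-degenerate, and let $\xi$ have precise prevision zero. For every non-empty finite set $\Phi$ of Lipschitz functions,*
$$\lim_{n\to\infty}V_n\bigl(\Phi(S_n/\sqrt n)\bigr)=N_{\Gamma_K}(\Phi).$$

**Theorem 8** (Classification). *Distinct profiles have distinct normal laws. Every profile equals $\Gamma_K$ for some non-degenerate $K=K_M$ on five outcomes and some $\xi$ with precise prevision zero.*

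If $\mathcal M(K)$ is itself a cell, as it is for binary $K$, then $\Gamma_K$ is a triangle $\{\underline\sigma^2\le a\le b\le\overline\sigma^2\}$. By the representation in [7], $N_{\Gamma_K}(\{\varphi\})$ is then the lower G-normal expectation of $\varphi$. If all cells are points, then $\Gamma_K$ is the diagonal side of this triangle, and $W_1$ is Gaussian with an unknown fixed variance. Every convex set between the diagonal and the triangle gives a different limit.

The difference is already visible in the upper probability of one event.

**Corollary 9.** *Under the assumptions of Theorem 7, suppose also that $p(\xi^2)>0$ for all $p\in\mathcal M(K)$. Let $\kappa$ be the largest value of $\sqrt{p(\xi^2)/p'(\xi^2)}$ for $p$ and $p'$ in a common cell. Then the upper probability of $\{S_n>0\}$ under $K_n$ converges to $\kappa/(1+\kappa)$.*

For G-normal laws this formula is known [14], and our proof uses the same explicit function.

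*Running example.* The first three subjects agree on all pairwise comparisons about one game. Yet their upper probabilities of being ahead after many games tend to $4/5$, $1/2$ and $2/3$, respectively. The third has a profile that is neither a triangle nor a segment. The fourth has a different normal law from the first, since her profile omits the corner $(0.05,0.8)$. Even tie-breaking survives in the limit. ⧫

### 4.3. The zero–one law

The running example of [17] is a coin with two identical sides of unknown type. Kolmogorov's zero–one law says that every tail event is such a coin. Unlike a convex model, a choice function can express this without saying which side comes up. When does it follow from irrelevance?

Call a probability measure on $\mathcal X^{\mathbb N}$ *compatible* with $K$ if its marginal on $\mathcal X^n$ belongs to $\mathcal M(K_n)$ for every $n$. Let $\ell(r)$ be the greatest length of a segment in $\Delta$ all of whose points are within $r$ of $\mathcal M(K)$.

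**Theorem 10.**

1. *Suppose that all elements of $\mathcal M(K)$ are positive, and that*
$$\int_0^1\ell(r)^2\,\frac{dr}{r}<\infty .$$
*Then every compatible measure is absolutely continuous with respect to the product of its marginals. In particular, it gives every tail event probability zero or one.*
2. *Let $g:(0,1]\to(0,1]$ be non-decreasing, with $g(0+)=0$ and $\int_0^1g(r)^2\,dr/r=\infty$. There is a countable compact set $M$ of positive mass functions on two outcomes such that, for $K=K_M$, we have $\ell(r)\le g(r)+6r$ for $r<1/64$, and some compatible measure gives a tail event probability $1/2$.*

Part 1 applies to every finite set of positive mass functions. It also applies to a coin whose bias ranges over a middle-thirds Cantor set inside $(0,1)$. In both cases $\ell(r)=O(r)$. In part 2 all cells are points, so asymptotic independence alone does not give the zero–one law. The square in the test comes from the same mechanism as in Kakutani's dichotomy [9].

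## 5. DISCUSSION AND CONCLUSIONS

Under epistemic irrelevance, the non-binary part of a choice function has lasting consequences, even for single events. For non-degenerate models, the cells describe these consequences asymptotically.

Non-degeneracy cannot simply be dropped. Let $M$ consist of the coins with probability of heads $0$, $1/2$ and $1$, so that all cells of $K_M$ are points. Toss fairly, then repeat the outcome with probability $1-\eta$ for as long as the history is constant, and toss fairly once it is not. As $\eta\to0$, every conditional given a past event tends to an element of $M$. Hence the limit process belongs to $\mathcal M(K_n)$. Its frequency is $0$ or $1$, each with probability $1/2$, so the conclusion of Theorem 6 fails.

For general $K$, we have described prices with randomisation allowed. We have not determined the limits of prices without it, except in the case of E-admissibility. Infinite possibility spaces and general credal networks are also not treated here.

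## APPENDIX A. PROOFS

We repeatedly use the following fact. If $F$ is a finite subset of a coherent $D$, then some positive mass function $q$ has $q(f)>0$ for all $f\in F$. To see this, strictly separate $0$ from the convex hull of $F$ and the indicators of the outcomes, which lies in $D$.

**Proof of Lemma 1.** (1) For $D\in\mathbf D(K)$, let $M_D:=\{p\in\Delta:p(f)\ge0\text{ for all }f\in D\}$. This set is convex and compact, and it is non-empty by the fact above. Given a finite $\mathcal A\subseteq K$, pick $f_A\in A\cap D$ for each $A\in\mathcal A$, and a positive $q$ with all $q(f_A)>0$. Then
$$(1-\eta)M_D+\eta q\subseteq O(\mathcal A)\quad\text{for }0<\eta\le1. \tag{1}$$
So $M_D\subseteq\mathcal M(K)$, and the compact set $\mathcal M(K)$ is non-empty.

Let $v$ be the minimum in the statement. If $B\subseteq\operatorname{conv}A$ and $B-\alpha\in K$, then every $p\in\mathcal M(K)$ satisfies $\alpha\le\max_{g\in B}p(g)\le\max_{f\in A}p(f)$. Hence $V_K(A)\le v$.

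Conversely, let $\alpha<v$, and let $B$ be a finite $(v-\alpha)/2$-net of $\operatorname{conv}A$ in the supremum norm. For $D\in\mathbf D(K)$, the minimax theorem gives $g\in\operatorname{conv}A$ with $p(g)\ge v$ on $M_D$. So some $g'\in B$ has $p(g'-\alpha)>0$ on $M_D$. By the bipolar theorem, $g'-\alpha$ is interior to $\overline D$, and so belongs to the convex set $D$. As $D$ was arbitrary, $B-\alpha\in K$.

(2) For finite $\mathcal A\subseteq\mathcal B$, the collections $\bigcap_{p\in O(\mathcal A)}K_{D_p}$ are coherent and form a directed family. Each axiom has finitely many premises, so their union $K'$ is coherent. It includes $\mathcal B$, so $K$ exists and $\mathcal B\subseteq K\subseteq K'$. Every finite $\mathcal A'\subseteq K'$ satisfies $O(\mathcal A)\subseteq O(\mathcal A')$ for some finite $\mathcal A\subseteq\mathcal B$. Hence $\mathcal M(\mathcal B)\subseteq\mathcal M(K')\subseteq\mathcal M(K)\subseteq\mathcal M(\mathcal B)$. □

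**Lemma 11.** *Let $q_1,\dots,q_N$ lie in a cell $C$, let $\mathcal A\subseteq K$ be finite, and let $0<\varepsilon<1$. There are random mass functions $q'_1,\dots,q'_N$, almost surely positive and with $\|q_i'-q_i\|\le\varepsilon$, such that for each fixed probability vector $w$,*
$$\Pr\Bigl(\sum_iw_iq'_i\notin O(\mathcal A)\Bigr)\le\varepsilon .$$

*Proof.* Put $s:=\varepsilon/4$, and choose $\eta\le\varepsilon/2$ with $\eta(N/s)^d\le\varepsilon$. Take $C'$ from Definition 3 for $\mathcal A$ and $\eta$, and take $y_i\in C'$ within $\eta$ of $q_i$. Let $q_i':=(1-s)y_i+sU_i$, where the $U_i$ are independent and uniform on $C'$. Since $C'$ contains a positive mass function, its whole relative interior is positive.

Given $w$, pick $i$ with $w_i\ge1/N$. Conditionally on the other $U_j$, the average is uniform on a copy of $C'$ that lies inside $C'$ and is scaled by at least $s/N$. So it misses $O(\mathcal A)$ with probability at most $\eta(N/s)^d$. □

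**Proof of Proposition 2.** (1) By Definition 3, Hausdorff limits of cells and non-empty compact convex subsets of cells are cells. Compactness follows from Blaschke's selection theorem. Each point of $\mathcal M(K)$ is a cell: take for $C'$ a nearby point of $O(\mathcal A)$. Each cell lies in $\mathcal M(K)$, by Lemma 11 with $N=1$.

(2) If $K=K_D$, then $\mathcal M(K)=M_D$, and (1) shows that this set is a cell.

Let $K=K_M$, let $C\subseteq M$ be non-empty, compact and convex, and let $u$ be the uniform mass function. If $A\in K$ does not meet $\mathcal L_{>0}$, then $\max_{f\in A}p(f)$ has a positive minimum on $M$. So for finite $\mathcal A\subseteq K$ and small $\eta>0$, we have $(1-\eta)C+\eta u\subseteq O(\mathcal A)$. Thus $C$ is a cell, and $M\subseteq\mathcal M(K)$. If $p\notin M$, then $\{\pm(\mathbb I_{\{x\}}-p(x))-\varepsilon:x\in\mathcal X\}\in K$ for small $\varepsilon>0$, and so $p\notin\mathcal M(K)$. □

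The next lemma is the core of Theorem 3. We use the following form of Erdős's inequality [8]. If $|c_1|,\dots,|c_L|\ge b>0$ and the $\zeta_j$ are independent fair bits, then $\sum_j\zeta_jc_j$ lies in any given half-open interval of length $b$ with probability at most $\binom{L}{\lfloor L/2\rfloor}2^{-L}\le L^{-1/2}$.

**Lemma 12.** *For every finite assessment $\mathcal A$, every $r\in\mathbb N$ and all $m,\eta>0$, there is $a_0>0$ with the following property. Let $P$ be positive on $\Omega\times\mathcal X$, with $P(\omega)\le a_0$ for all $\omega$ and $P_E\in O(\mathcal A)$ for all non-empty $E\subseteq\Omega$. Let $G_1,\dots,G_r\subseteq\Omega$ be disjoint, with $P(G_i)\ge m$. Then there are positive mass functions $y_i$, each within $\eta$ of $\operatorname{conv}\{P_\omega:\omega\in G_i\}$, such that*
$$\Pr\Bigl(\sum_i\theta_iy_i\in O(\mathcal A)\Bigr)\ge1-\eta$$
*when $\theta$ is uniform on the simplex of probability vectors of length $r$.*

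*Proof.* Let $F$ consist of the gambles occurring in $\mathcal A$ and the constant $1$. Put $v_\omega:=P(\omega)P_\omega$ and $m_0:=3^{-|F|}m/2$. After passing to a subset of each $G_i$, we may assume that $P(G_i)\ge2m_0$ and that, for each $f\in F$, the sign of $v_\omega(f)$ is constant on $G_i$.

Choose $\tau\ge1$, and then $L\in\mathbb N$, so that
$$|F|\Bigl(\tau^{-2}+\tau\,(12\,r!/m_0)^{1/2}L^{-1/4}\Bigr)\le\eta .$$
Choose $a_0$ with $4|F|La_0\le m_0\min\{1,\eta\}$.

Let $G:=\bigcup_iG_i$. For $f\in F$, let $H_f$ consist of $L$ points of $G$ with the largest values of $|v_\omega(f)|$. Put $H:=\bigcup_fH_f$, $G_i':=G_i\setminus H$ and $z_i:=P_{G_i'}$. Then $P(G_i')\ge m_0$.

*A random event.* Draw $\lambda$ uniformly from $\{\lambda\in[0,1]^r:\frac12\le\sum_i\lambda_i\le1\}$. Its density is at most $2\,r!$. Given $\lambda$, form $E\subseteq G$ by independent inclusions, with probability $1/2$ for points of $H$ and $\lambda_im_0/P(G_i')$ for points of $G_i'$. Put
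$$S:=\sum_{\omega\in E}v_\omega,\qquad U:=\sum_{\omega\in E\cap H}v_\omega,\qquad Y:=U+m_0\sum_i\lambda_iz_i .$$
Then $Y$ is the conditional expectation of $S$ given $\lambda$ and $E\cap H$.

*Signs.* Fix $f\in F$. Let $b$ be the maximum, and $s$ the sum, of the $|v_\omega(f)|$ over $G\setminus H$. If $b=0$, then $S(f)=Y(f)$. Otherwise, the conditional variance of $S(f)$ is at most $bs$, so
$$\Pr\bigl(|S(f)-Y(f)|\ge\tau\sqrt{bs}\bigr)\le\tau^{-2}.$$
We bound $\pi:=\Pr(|Y(f)|\le\tau\sqrt{bs})$ in two ways.

- By the constancy of signs, $s=\sum_iP(G_i')|z_i(f)|\le\max_i|z_i(f)|$. So some $\lambda_i$ has a coefficient of size at least $m_0s$ in $Y(f)$. Integrating over this $\lambda_i$ gives $\pi\le(4\,r!/m_0)\,\tau\sqrt{b/s}$.
- All points of $H_f$ have $|v_\omega(f)|\ge b$. The interval $[-\tau\sqrt{bs},\tau\sqrt{bs}]$ is covered by at most $3\tau\sqrt{s/b}$ half-open intervals of length $b$. Erdős's inequality, applied to the inclusions in $H_f$, gives $\pi\le3\tau\sqrt{s/b}\,L^{-1/2}$.

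Multiplying the two bounds eliminates $b$ and $s$, and gives $\pi\le\tau(12\,r!/m_0)^{1/2}L^{-1/4}$. Therefore, with probability at least $1-\eta$, the numbers $S(f)$ and $Y(f)$ have the same sign for all $f\in F$. In that case $S(1)>0$, so $E\ne\emptyset$ and $S/S(1)=P_E\in O(\mathcal A)$. Since $Y$ is positive, also $Y/Y(1)\in O(\mathcal A)$.

*Conclusion.* Put $\sigma:=\sum_i\lambda_i$. The vector $\theta:=\lambda/\sigma$ is uniform on the simplex and independent of $(U,\sigma)$. Fix a value of $(U,\sigma)$ for which $Y/Y(1)\in O(\mathcal A)$ has conditional probability at least $1-\eta$. Then $Y/Y(1)=\sum_i\theta_iy_i$, where
$$y_i:=\frac{U+m_0\sigma z_i}{U(1)+m_0\sigma}.$$
Finally, $\|y_i-z_i\|\le2U(1)/(m_0\sigma)\le4|F|La_0/m_0\le\eta$. □

**Proof of Theorem 3.** The hypothesis of Lemma 1(2) holds for the assessment defining $K^\Omega$, as product mass functions show. So $P\in\mathcal M(K^\Omega)$ if and only if:

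$(*)$ for every finite $\mathcal A\subseteq K$, $P$ is a limit of positive $P'$ with $P'_E\in O(\mathcal A)$ for all non-empty $E$.

In particular, $P_E\in\mathcal M(K)$ whenever $P\in\mathcal M(K^\Omega)$ and $P(E)>0$.

(1) Choose $P_\omega\in C$ arbitrarily for null $\omega$. Replace the marginal by a nearby positive one, and perturb the $P_\omega$ by Lemma 11. Each $P'_E$ is an average of the perturbed conditionals with fixed weights. For small $\varepsilon$, a union bound over $E$ gives a realisation as required in $(*)$.

(2) We need a geometric fact. For each $\beta>0$ there is $c=c(\beta,d)\in(0,1)$ such that every convex subset of a compact convex $C'\subseteq\Delta$ with relative volume at least $\beta$ includes $(1-c)y+cC'$ for some $y\in C'$. Indeed, by John's theorem we may assume, after an affine map, that $C'$ lies between concentric balls of radii $1$ and $d$ in its affine hull. By Blaschke's theorem and the continuity of volume, the subset then includes a ball of some radius $r_0(\beta,d)\in(0,1)$. Take its centre for $y$, and $c:=r_0/(2d)$.

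Let $\delta(a)$ be the supremum of $\min_C\sum_\omega P(\omega)\operatorname{dist}(P_\omega,C)$, with $C$ ranging over cells, over all $\Omega$ and all $P\in\mathcal M(K^\Omega)$ with $\max_\omega P(\omega)\le a$. Suppose that $\delta(a)$ does not tend to zero. Then there are $P^k\in\mathcal M(K^{\Omega_k})$ with $\max_\omega P^k(\omega)\to0$ for which this minimum stays away from zero.

Let $\mu_k$ be the law of $P^k_\omega$ under $P^k$. Passing to a subsequence, we may assume that $\mu_k\to\mu$ weakly on $\Delta$. Let $C$ be the convex hull of the support of $\mu$. Then $\int\operatorname{dist}(q,C)\,d\mu_k(q)\to0$. We reach a contradiction by showing that $C$ is a cell.

Fix a non-empty finite $\mathcal A\subseteq K$ and $\varepsilon>0$. For fixed $\Omega_k$, the law $\mu_k$ depends continuously on $P^k$. By $(*)$ we may therefore replace the $P^k$ by positive mass functions whose conditionals given non-empty events all lie in $O(\mathcal A)$, while keeping $\mu_k\to\mu$ and $\max_\omega P^k(\omega)\to0$.

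Take a finite $\varepsilon/4$-net $z_1,\dots,z_r$ of the support of $\mu$, and disjoint open balls $B_i$ around these points, of radius at most $\varepsilon/4$. There is $m>0$ with $\mu_k(B_i)\ge m$ for all $i$ and all large $k$. Put $c:=c(\varepsilon/|\mathcal A|,d)$, and choose $\eta<\min\{\varepsilon/2,c^{r-1}\}$. For large $k$, Lemma 12 applies with $G_i:=\{\omega:P^k_\omega\in B_i\}$. Let $C':=\operatorname{conv}\{y_1,\dots,y_r\}$. Every point of $C$ is within $\varepsilon$ of $C'$.

Now $C'\setminus O(\mathcal A)$ is the union of the convex sets $\{p\in C':p(f)\le0\text{ for all }f\in A\}$, for $A\in\mathcal A$. Suppose that one of them had relative volume at least $\varepsilon/|\mathcal A|$. It would then include a set $(1-c)y+cC'$. Its preimage under $\theta\mapsto\sum_i\theta_iy_i$ would include a copy of the simplex scaled by $c$, which has probability $c^{r-1}>\eta$. This contradicts Lemma 12. So $C'\setminus O(\mathcal A)$ has relative volume at most $\varepsilon$, and $C$ is a cell. □

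**Proof of Proposition 4.** Product mass functions and Lemma 1(2) show that $K_n$ exists, and that $\mathcal M(K_n)=\mathcal M(\mathcal B_n)$. By [17, Proposition 14], the required marginals and irrelevances amount to
$$\mathbb I_EA(X_t)\in K_n\iff A\in K .$$
So any model with these properties includes $\mathcal B_n$. It remains to show that $\mathbb I_EA(X_t)\notin K_n$ when $A\notin K$.

Choose $D\in\mathbf D(K)$ disjoint from $A$. Let $D^n$ be the set of non-empty finite sums of gambles $\mathbb I_{\{h\}}g(X_s)$, with $s\le n$, $h\in\mathcal X^{s-1}$ and $g\in D$. Take such a sum, and any $f\notin D$. Some positive $p$ has $p(g)>0$ for every $g$ in the sum, and $p(f)\le0$. This follows from the opening fact, applied to $D$ if $f=0$, and otherwise to the coherent cone generated by $D$ and $-f$.

Under independent trials with law $p$, the sum has positive expectation and $\mathbb I_Ef(X_t)$ does not. So $\mathbb I_Ef(X_t)\notin D^n$. Taking $f=0$ shows that $D^n$ is coherent. Thus $K_{D^n}$ includes $\mathcal B_n$, hence $K_n$, and does not contain $\mathbb I_EA(X_t)$.

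Now let $K=K_M$ and $D\in\mathbf D(K_n)$. Suppose that $P\ne P'$ both lie in $M_D$. Then there is a history $h\in\mathcal X^{t-1}$ with $P(h)=P'(h)>0$ at which their conditionals differ. Choose $f$ with conditional expectation below $-1$ under $P$ and above $1$ under $P'$. Since $\{1+f,1-f\}\in K_M$, the set $D$ contains $\mathbb I_{\{h\}}(1+f(X_t))$ or $\mathbb I_{\{h\}}(1-f(X_t))$. This contradicts $P,P'\in M_D$. So $M_D$ is a single point, and in the proof of Lemma 1 we can take $B=A$. □

**Proof of Theorem 5.** (1) Let $P\in\mathcal P(C_1,\dots,C_n)$, and choose $q_t\in C_t$ arbitrarily on null histories. Fix a finite $\mathcal A\subseteq K$. Perturb the conditionals at each time by Lemma 11, independently for different times, and call the resulting process $P'$.

The conditional of $X_t$ given a past event is an average of the perturbed conditionals at time $t$. Its weights depend only on the perturbations at earlier times. So it lies in $O(\mathcal A)$ with probability at least $1-\varepsilon$. A union bound over all times and events, with $\varepsilon\to0$, gives $P\in\mathcal M(\mathcal B_n)$.

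(2) The marginal of $P$ on $\mathcal X^{t-1}\times\mathcal X$ satisfies $(*)$. Hence $q_t\in\mathcal M(K)$ almost surely for all $t$, and histories of length $t-1$ have probability at most $\rho^{t-1}$. Apply Theorem 3(2).

(3) For the inclusion, put $m$ independent trials in front and use (1). Conversely, take $P\in\mathcal M(K_{m+k})$ and cells as in (2). For $t>m$, replace $q_t$ by a nearest point of $C_t$, using any point of $C_t$ on null histories. Making these replacements one at a time, from the last to the first, changes $P$ by at most $\sum_{t>m}\delta_t\le k\delta_{m+1}$. By convexity of the $C_t$, the new marginal lies in $\mathcal P(C_{m+1},\dots,C_{m+k})$. □

**Proof of Theorem 6.** Let $P\in\mathcal M(K_n)$, take cells as in Theorem 5(2), and put $C:=\frac1n\sum_tC_t\in\mathcal C^*$. The difference $F_n-\frac1n\sum_tq_t$ is an average of martingale differences, so
$$E_P\operatorname{dist}(F_n,C)\le\sqrt{d/n}+\frac1n\sum_{t\le n}\delta_t .$$
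The right-hand side tends to zero and does not depend on $P$. Let $\mu$ be the law of a point of $C$ nearest to $F_n$. Uniform continuity and Lemma 1 show that the lower limit of the prices is at least the stated value. This bound also holds for the larger assessment.

For the converse it suffices, by approximation, to take $C=\sum_j\alpha_jC_j$ and a finitely supported $\mu$. Write each support point as $\theta=\sum_j\alpha_jp_j(\theta)$ with $p_j(\theta)\in C_j$. Choose indices $j(t)$ with limiting proportions $\alpha_j$, and put
$$P:=\sum_\theta\mu(\theta)\bigotimes_{t\le n}p_{j(t)}(\theta).$$
Under $P$, the law of $F_n$ tends to $\mu$.

For each $t$, perturb the family $(p_{j(t)}(\theta))_\theta$ by Lemma 11, independently for different $t$. The conditional of $X_t$ given any non-empty event about the other variables is an average over $\theta$. Its weights depend only on the perturbations at other times. A union bound shows that $P$ is compatible with the larger assessment, and hence with $\mathcal B_n$. Lemma 1 gives the upper bound in both cases. □

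The next lemma combines Lindeberg's replacement method with the mollification of value functions that Krylov used for Peng's theorem [10].

**Lemma 13.** *For $j=1,\dots,k$, let $\nu_j^-$ and $\nu_j^+$ be centred laws with variances $a_j\le b_j$ and third absolute moments at most $\gamma$. A* switching chain *starts at $0$ and has $j$-th increment drawn from $\nu_j^-$ or $\nu_j^+$, according to its current position.*

*Let $Z$ be a martingale with $Z_0=0$, conditional variances $\sigma_j^2$, and $E|Z_j-Z_{j-1}|^3\le\gamma$. Put $e:=\sum_jE\operatorname{dist}(\sigma_j^2,[a_j,b_j])$. For every non-empty finite set $\Phi$ of $1$-Lipschitz functions and every $\varepsilon>0$, some finite mixture $Z'$ of switching chains satisfies*
$$\max_{\varphi\in\Phi}E\varphi(Z'_k)\le\max_{\varphi\in\Phi}E\varphi(Z_k)+c\Bigl(\varepsilon+\frac e\varepsilon+\frac{k\gamma}{\varepsilon^2}\Bigr),$$
*where $c$ is an absolute constant.*

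*Proof.* Fix $\psi\in\operatorname{conv}\Phi$. Put $u_k:=\psi$ and $u_{j-1}(y):=\min_\pm\int u_j(y+z)\,\nu_j^\pm(dz)$. These functions are $1$-Lipschitz, and $u_0(0)=E\psi(Z'_k)$ for the switching chain that always takes a minimising sign.

Let $w_j$ be the convolution of $u_j$ with a fixed smooth density, rescaled to $[-\varepsilon,\varepsilon]$. Then $|w_j-u_j|\le\varepsilon$, $|w_j''|\le c/\varepsilon$ and $|w_j'''|\le c/\varepsilon^2$, where $c$ may change from line to line. Convolution preserves the inequalities $u_{j-1}(y)\le\int u_j(y+z)\,\nu_j^\pm(dz)$. By Taylor's formula,
$$w_{j-1}(y)\le w_j(y)+\tfrac12v\,w_j''(y)+c\gamma/\varepsilon^2$$
for $v\in\{a_j,b_j\}$, and hence for all $v\in[a_j,b_j]$. Take $y=Z_{j-1}$ and the $v$ nearest to $\sigma_j^2$, and expand $w_j(Z_j)$ around $Z_{j-1}$. This gives
$$Ew_{j-1}(Z_{j-1})\le Ew_j(Z_j)+\frac c\varepsilon E\operatorname{dist}(\sigma_j^2,[a_j,b_j])+\frac{c\gamma}{\varepsilon^2}.$$
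Summing over $j$ bounds $E\psi(Z_k')$ by the right-hand side of the claim.

This holds for every $\psi\in\operatorname{conv}\Phi$, with a chain that depends on $\psi$. The vectors $(E\varphi(Z'_k))_{\varphi\in\Phi}$ of finite mixtures form a convex set. If this set missed the open orthant of vectors whose coordinates are all below that bound plus $\varepsilon$, a separating hyperplane would give a $\psi$ violating the bound. □

**Proof of Theorem 7.** By scaling, assume that the functions in $\Phi$ are $1$-Lipschitz. Write $\Gamma:=\Gamma_K$.

*Lower bound.* Take $P\in\mathcal M(K_n)$ attaining the price, and cells $C_t$ as in Theorem 5(2). Since $q_t\in\mathcal M(K)$, the process $Z_t:=S_t/\sqrt n$ is a martingale. Apply Lemma 13 with $k=n$, and with Gaussian laws $\nu_t^\pm$ whose variances are the extreme values of $p(\xi^2)/n$ on $C_t$. Here $\gamma=O(n^{-3/2})$ and $e=O(\frac1n\sum_t\delta_t)$.

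Each switching chain is obtained by sampling a Brownian integral with piecewise constant volatility. All these integrals are $\Gamma$-martingales for the same deterministic map $(a_s,b_s)$. So are their mixtures, since the mixing variable can be drawn at time zero. Letting $n\to\infty$ and then $\varepsilon\to0$ gives $N_\Gamma(\Phi)\le\liminf_nV_n(\Phi(S_n/\sqrt n))$.

*Upper bound.* Fix a $\Gamma$-martingale $W$ and $k\in\mathbb N$, and put $Z_j:=W_{j/k}$. The average $(\bar a_j,\bar b_j)$ of $(a_s,b_s)$ over $[(j-1)/k,j/k]$ belongs to $\Gamma$. The $j$-th conditional variance of $Z$ lies in $[\bar a_j/k,\bar b_j/k]$. By the Burkholder–Davis–Gundy inequality, its increments have third absolute moments $O(k^{-3/2})$.

Write $(\bar a_j,\bar b_j)$ as a convex combination of three pairs that come from cells. For $n\ge k$, split $\{1,\dots,n\}$ into $k$ consecutive blocks of length $n/k+O(1)$. Assign those three cells to the times in block $j$ in the corresponding proportions, up to $O(1)$ times.

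Let $\nu_j^-$ be the law of the sum of the $\xi(X_t)/\sqrt n$ over block $j$, when the $X_t$ are independent and each has a law that minimises $p(\xi^2)$ in its cell. Define $\nu_j^+$ likewise, with maximisers. Their variances are $\bar a_j/k+O(1/n)$ and $\bar b_j/k+O(1/n)$. Their fourth moments are $O(k^{-2})$, so their third absolute moments are $O(k^{-3/2})$. Thus $e=O(k/n)$.

Every switching chain is the process of normalised sums at the ends of the blocks, under some element of $\mathcal P(C_1,\dots,C_n)$. By convexity, so is every mixture. Theorem 5(1) and Lemma 13 now give
$$\limsup_nV_n(\Phi(S_n/\sqrt n))\le\max_{\varphi\in\Phi}E\varphi(W_1)+O(\varepsilon+k^{-1/2}\varepsilon^{-2}).$$
Let $k\to\infty$, then $\varepsilon\to0$, and take the infimum over $W$. □

In the next two proofs we use oscillating Brownian motion [20]. This martingale starts at $0$ and has volatility $\sigma_->0$ on the negative half-line and $\sigma_+>0$ on the positive one. At time $1$ its density is
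$$\frac{2\sigma_\mp}{\sigma_-+\sigma_+}\cdot\frac{e^{-y^2/(2\sigma_\pm^2)}}{\sigma_\pm\sqrt{2\pi}}\qquad\text{for }\pm y>0. \tag{2}$$

**Proof of Theorem 8.** For any $\Gamma$-martingale, the point $(\bar a,\bar b):=\int_0^1(a_s,b_s)\,ds$ belongs to $\Gamma$, and $\bar a\le\langle W\rangle_1\le\bar b$. The exponential martingale gives
$$e^{\theta^2\bar a/2}\le Ee^{\theta W_1}\le e^{\theta^2\bar b/2}\qquad\text{for all }\theta\in\mathbb R. \tag{3}$$

Suppose that $N_\Gamma=N_{\Gamma'}$, and let $\mu$ be the terminal law of a $\Gamma$-martingale. Take bounded Lipschitz functions $\varphi_1,\varphi_2,\dots$ that determine weak convergence. The sets $\{\pm(\varphi_i-\int\varphi_i\,d\mu):i\le k\}$ have price zero under $N_\Gamma$, and so under $N_{\Gamma'}$. Therefore $\mu$ is a weak limit of terminal laws of $\Gamma'$-martingales. The upper bound in (3) gives uniform integrability. By compactness, $\mu$ satisfies (3) for some $(a',b')\in\Gamma'$.

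Let $(a,b)\in\Gamma$ with $a>0$, and take for $\mu$ the law (2) with $\sigma_-^2=a$ and $\sigma_+^2=b$. Then $2\theta^{-2}\log\int e^{\theta y}\,d\mu$ tends to $a$ as $\theta\to-\infty$, and to $b$ as $\theta\to+\infty$. Hence $a'\le a\le b\le b'$. Since $\Gamma'$ is a profile, $(a,b)\in\Gamma'$.

Points $(0,b)\in\Gamma$ with $b>0$ are limits of such points, so they also lie in $\Gamma'$. If $(0,0)\in\Gamma$, then $W=0$ gives $a'=0$, and so $(0,0)\in\Gamma'$. Thus $\Gamma\subseteq\Gamma'$, and equality follows by symmetry.

For the second claim, let $s\mapsto(a(s),b(s))$ map $[1/8,1/4]$ continuously onto the boundary of $\Gamma$ in $\mathbb R^2$. Choose $R>0$ with $R^2\ge4b$ for all $(a,b)\in\Gamma$. Put $\xi:=(-R,R,0,0,0)$, and let $M$ consist of the mass functions
$$\Bigl(\frac{v}{2R^2},\ \frac{v}{2R^2},\ s,\ s^2,\ 1-\frac v{R^2}-s-s^2\Bigr),\qquad s\in[\tfrac18,\tfrac14],\quad a(s)\le v\le b(s).$$
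This set is compact and contains no point mass. Under each of its elements, $\xi$ has mean zero and variance $v$. Since a parabola contains no segment, $s$ is constant on each convex subset of $M$. By Proposition 2, $\Gamma_{K_M}=\Gamma$. □

**Proof of Corollary 9.** By Theorem 7, the upper prevision of $\psi(S_n/\sqrt n)$ tends to $\sup_WE\psi(W_1)$ for every Lipschitz $\psi$. Every $(a,b)\in\Gamma_K$ satisfies $b\le\kappa^2a$, and some pair satisfies it with equality. For that pair, take $\sigma_-^2=b$ and $\sigma_+^2=a$ in (2). Then $\Pr(W_1>0)=\kappa/(1+\kappa)$. Lipschitz minorants of $\mathbb I_{(0,\infty)}$ give the lower bound.

For the upper bound, let $\phi$ be the standard normal density. As in [14], define $U$ by $U(-\infty)=0$ and
$$U'(z):=\tfrac2{1+\kappa}\phi(z/\kappa)\ \text{ for }z\le0,\qquad U'(z):=\tfrac2{1+\kappa}\phi(z)\ \text{ for }z\ge0 .$$
Then $U$ is increasing and twice continuously differentiable, with $U(0)=\kappa/(1+\kappa)$ and $U(\infty)=1$.

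Given a $\Gamma_K$-martingale and $\varepsilon,\eta>0$, put $\tau_t:=\eta+\int_t^1a_s\,ds$ and $z_t:=(W_t+\varepsilon)/\sqrt{\tau_t}$. By Itô's formula, the drift of $U(z_t)$ is $z_tU'(z_t)/(2\tau_t)$ multiplied by $a_t-v_t$ when $z_t\ge0$, and by $a_t-v_t/\kappa^2$ when $z_t\le0$. Since $a_t\le v_t\le\kappa^2a_t$, the drift is never positive. So $EU((W_1+\varepsilon)/\sqrt\eta)\le U(\varepsilon/\sqrt{a_*})$, where $a_*>0$ is the minimum of $p(\xi^2)$ on $\mathcal M(K)$.

The Lipschitz function $y\mapsto U((y+\varepsilon)/\sqrt\eta)/U(\varepsilon/\sqrt\eta)$ dominates $\mathbb I_{(0,\infty)}$. So the upper limit of the upper probabilities is at most $U(\varepsilon/\sqrt{a_*})/U(\varepsilon/\sqrt\eta)$. Let $\eta\to0$, and then $\varepsilon\to0$. □

**Proof of Theorem 10.** (1) By compactness, $p(x)\ge\beta>0$ for all $p\in\mathcal M(K)$ and all $x$, so $\rho<1$. Let $P$ be compatible. Fix $t$, put $a:=\rho^{t-1}$, and let $\bar q_t$ be the marginal of $X_t$. For a history $h\in\mathcal X^{t-1}$, put $v_h:=P(h)q_t(h)$. Write $P_E$ for the conditional of $X_t$ given a past event $E$.

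Suppose that $P(E)\ge\sqrt a$. Each point $z$ of the segment from $P_E$ to $\bar q_t$ is the normalisation of $\sum_h\chi(h)v_h$, for some $\chi$ that equals $1$ on $E$ and a constant in $[0,1]$ elsewhere. The polytope of all $\chi':\mathcal X^{t-1}\to[0,1]$ with $\sum_h\chi'(h)v_h=\sum_h\chi(h)v_h$ has a vertex with at most $d$ fractional values. Round these values up. This gives an event $E'$ and adds mass at most $da$, so $\|P_{E'}-z\|\le2d\sqrt a$. Since $P_{E'}\in\mathcal M(K)$, we conclude that
$$\|P_E-\bar q_t\|\le\ell_t:=\ell(2d\sqrt a).$$

It follows that, for each $x$, the events $\{q_t(x)-\bar q_t(x)>\ell_t\}$ and $\{q_t(x)-\bar q_t(x)<-\ell_t\}$ both have probability below $\sqrt a$. Relative entropy is bounded by the $\chi^2$ divergence, so
$$E_P\sum_xq_t(x)\log\frac{q_t(x)}{\bar q_t(x)}\le\frac d\beta\bigl(\ell_t^2+2\rho^{(t-1)/2}\bigr).$$
As $\ell$ is non-decreasing and bounded, the integral condition makes the right-hand side summable in $t$.

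Let $Q:=\bigotimes_t\bar q_t$. By the chain rule, the relative entropy of $P$ with respect to $Q$ on $\mathcal X^n$ is bounded in $n$. The likelihood ratios are therefore uniformly integrable under $Q$, and $P\ll Q$. Kolmogorov's law for $Q$ completes the proof.

(2) Put $e_t:=g(64^{-t-1})/4$. This sequence is non-increasing, tends to zero, and satisfies $\sum_te_t^2=\infty$. We construct $P$ so that histories of length $t$ have probabilities that are multiples of $8^{-t}$.

The first toss is fair. For $t\ge2$ and a history $h$ of length $t-1$, consider $h$ followed by a repetition of its first outcome. Give it as probability the largest multiple of $8^{-t}$ that does not exceed $(\frac12+e_t)P(h)$. Since $P(h)/2$ is such a multiple, the conditional probability of repetition lies in $[\frac12,\frac12+e_t]$. By induction $P(h)\ge4^{-(t-1)}$, so it is also within $2^{-t}$ of $\frac12+e_t$.

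Identify a mass function with its probability of heads; $\ell^1$ distances are twice the distances between these numbers. Let $M$ be the set of all conditional probabilities of heads at any time $t$, given any non-empty past event. Those from time $t$ are finitely many fractions with denominators at most $8^t$, and lie within $e_t$ of $\frac12$. So $M$ is a countable compact subset of $[\frac14,\frac34]$. All these conditionals are positive and belong to $M$. Hence the marginal of $P$ on $\mathcal X^n$ lies in $O(\mathcal A)$ for every finite $\mathcal A\subseteq\mathcal B_n$, and $P$ is compatible with $K_M$.

Let $64^{-t-1}\le r<64^{-t}$, with $t\ge1$. Distinct points of $M$ from times up to $t$ are more than $r$ apart, and all other points lie within $e_t$ of $\frac12$. So every interval in the $r/2$-neighbourhood of $M$ has length at most $2e_t+3r$. This gives $\ell(r)\le4e_t+6r\le g(r)+6r$.

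Finally, code heads and tails as $Y_t=\pm1$. For $t\ge2$, we have $E(Y_t\mid Y_{1:t-1})=2e_tY_1+O(2^{-t})$. Since $\sum_te_t^2/(\sum_{s\le t}e_s^2)^2<\infty$, martingale convergence and Kronecker's lemma give
$$\frac{\sum_{t\le n}e_tY_t}{\sum_{t\le n}e_t^2}\longrightarrow2Y_1\quad\text{almost surely.}$$
The event that this ratio tends to $2$ is a tail event, and it has probability $1/2$. □
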